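# Difference-in-differences with unobserved "bad controls"

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a bad control has to be observed. We keep the two assumptions of Caetano, Callaway, Payne, and Sant'Anna (2026): parallel trends given the untreated bad control, and unconfoundedness of that control given observed variables $W$. We allow any part of the control to be missing for every unit. The average treatment effect on the treated remains bounded, with no sensitivity parameter and no restriction on the outcome's support or the control's dimension. We derive the sharp bounds and a $\sqrt n$-consistent estimator of them. The simple average of the estimands that include and exclude $W$ is minimax and has half the worst-case bias of either. Under staggered adoption and a nondegeneracy condition, a group-time effect is point identified if and only if the group's distribution of $W$ is a linear combination of those of the not-yet-treated groups. With flat pre-trends and bounded outcomes, the width of the identified set is of the same order as the total variation distance to such combinations.

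## 1 Introduction

This paper asks what a difference-in-differences design can deliver when (i) parallel trends requires conditioning on a covariate that the treatment may affect, (ii) the untreated value of that covariate is unconfounded given observed variables $W$, and (iii) the covariate is partly or entirely absent from the data. Caetano, Callaway, Payne, and Sant'Anna (2026, henceforth CCPS) show that (i) and (ii) identify the average treatment effect on the treated (ATT) when the covariate is recorded for untreated units. Often it is not. They name occupation, industry, and union status as bad controls, and their application uses an occupation score. Match quality could be added to the list, and few datasets measure it.

One might expect a missing control to leave the ATT unrestricted. Alternatively, one might expect that controlling for $W$ repairs the omission, or that the estimates with and without $W$ bracket the truth. All three expectations are wrong in general.

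We provide three sets of results. First, with two periods, the identified set is a bounded interval, which we characterize exactly. It lies in a closed-form interval centered at the average of the CCPS estimand and the estimand that conditions on $W$. Second, under staggered adoption, pre-trends and later-treated groups both narrow the set. We give a necessary and sufficient condition for it to be a single point, so that an effect is identified without any data on the bad control after the first period. We also bound its width from above and below. Third, we show that plug-in estimates of the sharp two-period bounds are asymptotically normal.

The logic is as follows. Under covariate unconfoundedness, the weights that would balance the bad control are a conditional expectation of the weights that balance $W$. The counterfactual trend is the same conditional expectation of the untreated group's outcome change. The missing variable therefore enters only through one projection, applied to two observed variables.

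Section 2 describes the setting, and Section 3 examines two natural responses to a missing control. Section 4 derives the bounds. Section 5 covers staggered adoption, Section 6 covers estimation, and Section 7 concludes. All proofs are in the appendix.

### Related Literature

Recent work on covariates that respond to treatment, including Botosaru and Liu (2026) and Dukes et al. (2026), takes them to be observed. The closest work on *omitted* covariates is Wang et al. (2026) and Bach et al. (2026), which builds on Chernozhukov et al. (2021). Their bounds, like those of Rambachan and Roth (2023), require the researcher to choose how large the violation may be. We instead use an assumption that the CCPS approach already makes about its bad controls. The idea that selection on observables limits selection on unobservables goes back to Altonji, Elder, and Taber (2005). Breunig (2026) avoids a sensitivity parameter through a different restriction on selection, with bounds on means that use the outcome's range.

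Our paper is also related to work on specification uncertainty. Ghosh and Rothenhäusler (2026) consider finitely many observed adjustment sets. Angrist and Pischke (2008), Ding and Li (2019), and Park and Sasaki (2026) order estimands that do and do not condition on lagged outcomes. Our closed-form interval has the geometry of Leamer's (1978) extreme bounds for linear regression, and the inequality behind it is due to Buzano (1974).

After a reduction, our two-period problem becomes one studied by Rochet and Vila (1994) in insider trading and by Rayo and Segal (2010) in information disclosure. We use the duality theorem of Kramkov and Xu (2022), who also solve the elliptical case and study uniqueness. The semidefinite relaxation in Section 5 adapts an idea of Tamura (2018). Our contributions are the reduction, the identification results, and the limit theory.

Finally, Miao, Geng, and Tchetgen Tchetgen (2018), Shi et al. (2022), and Callaway and Tsyawo (2023) use variation across groups to remove latent confounding. The sufficiency part of Theorem 4 is in this spirit. Unlike a proxy, however, our $W$ is not independent of the group given the latent variable, and we need no rank or completeness condition involving that variable.

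## 2 Setup

### Notation

There are two periods, $t^*-1$ and $t^*$. Units with $D=1$ are treated in the second, and there is no anticipation. Let $\Delta Y$ and $\Delta Y(0)$ be the changes in observed and untreated potential outcomes. A subscript $d$ on an expectation or variance denotes conditioning on $D=d$.

Split the untreated bad control as $X_{t^*}(0)=(S,U)$. The part $S$, which may be empty, is recorded for untreated units. The part $U$ is recorded for no one, and it takes values in an arbitrary Polish space. We observe the outcomes, $D$, and $L:=(X_{t^*-1},W,Z)$, where $Z$ contains exogenous covariates. Unrecorded pre-treatment values of the control can be included in $U$, in which case Assumption 2 applies to them too. Let $V:=(S,X_{t^*-1},Z)$, $\pi:=\mathrm P(D=1)$, and $p(L):=\mathrm P(D=1\mid L)$. The weights that balance $L$ are
$$r:=\frac{1-\pi}{\pi}\,\frac{p(L)}{1-p(L)}.$$

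**Assumption 1 (Conditional Parallel Trends).** $\mathbb E_1[\Delta Y(0)\mid U,V]=\mathbb E_0[\Delta Y(0)\mid U,V]$.

**Assumption 2 (Covariate Unconfoundedness).** $(S,U)\perp\!\!\!\perp D\mid L$.

**Assumption 3 (Overlap and Moments).** $0<\pi<1$, $p(L)<1$, $\mathbb E_0[r^2]<\infty$, and $\mathbb E[\Delta Y^2]<\infty$.

Apart from the second moments, these are the assumptions of Theorem 2 in CCPS. As there, $W$ appears in Assumption 2 but not in Assumption 1. The leading case is $W=Y_{t^*-1}$, where adding $W$ to Assumption 1 would turn parallel trends into an unconfoundedness assumption.

The *identified set* collects the values of $\mathrm{ATT}:=\mathbb E_1[\Delta Y-\Delta Y(0)]$ over all distributions that satisfy the assumptions and reproduce the observed data.

## 3 Natural Approaches to an Unobserved Bad Control

### 3.1 Approach 1: Omit It

Let $m_0(V):=\mathbb E_0[\Delta Y\mid V]$. Applying the CCPS formula to the recorded part of the control gives
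$$\tau^{\rm omit}:=\mathbb E_1[\Delta Y]-\mathbb E_1\big[\mathbb E_0[m_0(V)\mid L]\big]=\mathbb E_1[\Delta Y]-\mathbb E_0[r\,m_0(V)].$$
Define two residuals and their projections on the missing variable:
$$a:=r-\mathbb E_0[r\mid V],\qquad b:=\Delta Y-m_0(V),\qquad (\bar a,\bar b):=\mathbb E_0[(a,b)\mid U,V].$$
Lemma A.1 shows that
$$\tau^{\rm omit}-\mathrm{ATT}=\mathbb E_0[\bar a\bar b].\tag{1}$$

### 3.2 Approach 2: Control for Its Confounders

Since $U$ is balanced given $L$, one could instead use
$$\tau^{W}:=\mathbb E_1[\Delta Y]-\mathbb E_1\big[\mathbb E_0[\Delta Y\mid L]\big]=\tau^{\rm omit}-\mathbb E_0[ab].$$
When $W=Y_{t^*-1}$, this is the lagged dependent variable estimand. Its bias is $\mathbb E_0[\bar a\bar b]-\mathbb E_0[ab]$.

Either approach can be right: the first when $U$ is constant, and the second when $U=W$. They can also agree and both be wrong. Take $V$ empty. Among untreated units, let $W$ and $\Delta Y$ be independent fair signs, and let $U=(W+\Delta Y)/2$. Among treated units, let $\mathbb E_1[W]=\delta$, keep the same law of $U$ given $W$, and let $\Delta Y(0)=U$. All three assumptions hold. Both approaches impute a trend of zero, while the true trend is $\delta/2$.

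## 4 New Approaches to an Unobserved Bad Control

### 4.1 New Approach 1: Average the Two Estimands

Let $\tau^{\rm mid}:=(\tau^{\rm omit}+\tau^W)/2$. Let $\sigma_a(V)$ and $\sigma_b(V)$ be the standard deviations of $a$ and $b$ given $V$ and $D=0$.

**Theorem 1.** *Under Assumptions 1–3,*
$$\big|\mathrm{ATT}-\tau^{\rm mid}\big|\le\tfrac12\,\mathbb E_0[\sigma_a(V)\,\sigma_b(V)].$$
*This interval is the identified set if $(a,b)$ is elliptically distributed given $V$ and $D=0$.*

Every term in the bound is identified. The first factor measures the imbalance in $W$ that the recorded controls leave unexplained. The second measures the unexplained variation in trends. The example in Section 3 attains the bound.

**Proposition 1.** *Let $V$ be empty, and fix any law of $(D,W)$ with $0<\chi^2:=\mathrm{Var}_0(r)<\infty$. Consider all distributions that satisfy Assumptions 1–3 and $\mathrm{Var}_0(\Delta Y)\le\sigma^2$. Every functional of the observed distribution has worst-case absolute bias at least $\chi\sigma/2$, and $\tau^{\rm mid}$ attains this value. The worst-case biases of $\tau^{\rm omit}$ and $\tau^W$ both equal $\chi\sigma$.*

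With $W=Y_{t^*-1}$, the minimax choice is thus the equally weighted average of difference-in-differences and lagged-outcome adjustment.

### 4.2 New Approach 2: Sharp Bounds

Call $\Gamma\subset\mathbb R^2$ an *increasing curve* if it is a maximal monotone set, that is, a complete nondecreasing curve with vertical segments allowed. For a law $\mu$ on $\mathbb R^2$ with finite second moments, define
$$A_\Gamma(x,y):=\sup_{(u,v)\in\Gamma}(x-u)(v-y),\qquad J(\mu):=\min_\Gamma\int A_\Gamma\,d\mu .$$
$A_\Gamma(x,y)$ is the area of the largest rectangle that fits between the point and the curve. Hence $J$ is the loss from the best monotone fit to a scatter plot, with errors measured by area. Let $\mu_V^{\pm}$ be the law of $(a,\pm b)$ given $V$ and $D=0$.

**Theorem 2.** *Under Assumptions 1–3, the identified set is*
$$\Big[\ \tau^W-\mathbb E_0[J(\mu_V^+)],\ \ \tau^W+\mathbb E_0[J(\mu_V^-)]\ \Big].$$

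A search over all possible missing controls therefore reduces to fitting monotone curves in the plane. Any choice of curves gives valid bounds, and the best choice gives sharp ones. The theorem also determines when it is enough to report estimates with and without $W$.

**Proposition 2.** *Under Assumptions 1–3, the identified set contains the segment between $\tau^{\rm omit}$ and $\tau^W$. It equals that segment if and only if $\mathrm{Var}_0((a,b)\mid V)$ is almost surely singular and $\mathrm{Cov}_0(a,b\mid V)$ does not take both signs with positive probability.*

With $V$ empty and $W$ imbalanced, bracketing is guaranteed only if the untreated group's $\Delta Y$ is an exact affine function of $r$.

**Remark 1 (Redundancy Given $W$).** Suppose also that $\mathbb E_0[\Delta Y\mid U,V,W]=\mathbb E_0[\Delta Y\mid V,W]$, as when the right control is an unknown function of $W$. Then Theorems 1 and 2 hold with $\mathbb E_0[b\mid V,W]$ in place of $b$. This replacement changes neither $\bar b$ nor $\mathbb E_0[ab]$, and the extremal $U$ in the proofs is then generated from $(V,W)$ and independent noise.

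## 5 Staggered Treatment Adoption

Now let there be $T$ periods. Let $G\in\{2,\dots,T,\infty\}$ be the adoption date, and write $\mathbb E_h$ for expectation given $G=h$. Treatment is absorbing, and there is no anticipation. Group indices range over groups with positive probability, which include $\infty$. We work within a cell of the baseline covariates $(X_1,Z)$. The entire later path $U:=(X_2(0),\dots,X_T(0))$ is unrecorded. The targets are $\mathrm{ATT}(g,t):=\mathbb E_g[Y_t-Y_t(0)]$ for $g\le t\le T$.

**Assumption MP-A (Parallel Trends).** For $s=2,\dots,T$, $\mathbb E_h[\Delta Y_s(0)\mid U]$ does not depend on $h$.

**Assumption MP-B (Covariate Unconfoundedness).** $U\perp\!\!\!\perp G\mid W$.

**Assumption MP-C (Overlap and Moments).** The law of $W$ in group $h$ has a density $r_h$ with respect to its law in group $\infty$, and $\mathbb E_\infty[r_h^2]<\infty$. Observed outcomes have finite second moments.

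MP-A is Assumption MP-4 in CCPS, and MP-B follows from their MP-5. The Markov condition in their MP-5 and the dimension reduction in their MP-7 would not narrow our sets. Both hold automatically if $X_2(0)=\dots=X_T(0)$, and any $U$ can be used as this common value.

Call a random vector $M=(M_2,\dots,M_T)$, defined jointly with the data, an *admissible forecast* if
$$M\perp\!\!\!\perp G\mid W\qquad\text{and}\qquad \mathbb E_h[\Delta Y_s\mid M]=M_s\ \text{ for all }s<h.\tag{2}$$

**Proposition 3.** *Under MP-A–MP-C, the joint identified set is convex and consists of the arrays*
$$\mathrm{ATT}(g,t)=\mathbb E_g[Y_t-Y_{g-1}]-\sum_{s=g}^t\mathbb E_g[M_s],\qquad M\text{ admissible}.$$

### 5.1 Using Pre-Trends

Let $C_{gs}:=\mathbb E_g[\Delta Y_s]-\mathbb E_\infty[\Delta Y_s]$. Let $\Sigma$ be the never-treated covariance matrix of $\big((r_g)_{g<\infty},\Delta Y_2,\dots,\Delta Y_T\big)$. For a matrix $Q$ of the same size, $Q_{gs}$ denotes the entry in the row of $r_g$ and the column of $\Delta Y_s$. Define
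$$\mathcal A(\Sigma):=\Big\{\Big(\sum_{s=g}^t(C_{gs}-Q_{gs})\Big)_{g\le t}\ :\ 0\preceq Q\preceq\Sigma,\ \ Q_{gs}=C_{gs}\text{ for }s<g\Big\}.$$
Bounding any event-study aggregate over this set is a semidefinite program.

To see how little this relaxation can lose, consider a *Gaussian design*. Among the never treated, $(W,\Delta Y_2,\dots,\Delta Y_T)$ is normal with $W\sim N(0,I)$. In group $g$, $(W,\Delta Y_2,\dots,\Delta Y_{g-1})$ is normal with the same covariances and arbitrary means. Write $\delta_g:=\mathbb E_g[W]$.

**Theorem 3.** *Under MP-A–MP-C, the identified set is contained in $\mathcal A(\Sigma)$. In a Gaussian design it contains $\mathcal A(\Sigma^\circ)$, where $\Sigma^\circ$ is defined like $\Sigma$ with $\log r_g$ in place of $r_g$.*

In a Gaussian design the two matrices differ in one block, whose entries are $e^{\delta_g'\delta_h}-1$ in $\Sigma$ and $\delta_g'\delta_h$ in $\Sigma^\circ$.

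Taking one group at a time gives a closed form. Let
$$B_s:=\mathbb E_g[\Delta Y_s]-\mathbb E_\infty\big[\tfrac12(1+r_g)\Delta Y_s\big]$$
be the midpoint estimand for period $s$, and let $B_{\rm pre}:=(B_s)_{s<g}$ collect its placebo values. Among the never treated, regress $Y_t-Y_{g-1}$ on a constant and $(\Delta Y_s)_{s<g}$. Let $\beta$ be the slopes, $\sigma_{\rm res}^2$ the residual variance, and $\Sigma_{\rm pre}$ the covariance matrix of the regressors, assumed nonsingular.

**Proposition 4.** *Under MP-A–MP-C,*
$$\Big|\mathrm{ATT}(g,t)-\sum_{s=g}^tB_s+\beta'B_{\rm pre}\Big|\le\sigma_{\rm res}\sqrt{\tfrac14\mathrm{Var}_\infty(r_g)-B_{\rm pre}'\Sigma_{\rm pre}^{-1}B_{\rm pre}},$$
*and the quantity under the root is nonnegative. In a Gaussian design with one treated group, every value that satisfies this inequality with $|\delta_g|^2$ in place of $\mathrm{Var}_\infty(r_g)$ is in the identified set.*

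The imbalance in $W$ limits the bias that a missing control can produce in all periods together. Whatever is used to explain pre-trends is unavailable afterwards, and pre-trends beyond the limit refute the assumptions.

For a sense of scale, the baseline gap in log earnings in Table 1 of CCPS is about 0.2 standard deviations. In a two-period Gaussian design with $|\delta_g|=0.2$, the sharp half-width lies between $0.100$ and $0.102$ standard deviations of the untreated outcome change.

### 5.2 Using Not-Yet-Treated Groups

Fix $g\le t$, and let $\mathrm{wd}(g,t)$ be the width of the identified set for $\mathrm{ATT}(g,t)$. For $q\in\{1,2\}$, define
$$d_q:=\min_\lambda\Big(\mathbb E_\infty\Big|r_g-\sum_{h>t}\lambda_hr_h\Big|^q\Big)^{1/q}.$$
Thus $d_1$ is the distance, in total variation norm, from group $g$'s law of $W$ to the linear span of the not-yet-treated groups' laws.

Let $y^h:=(\Delta Y_s)_{2\le s<h,\,s\le T}$ collect group $h$'s untreated outcome changes. Let $\bar\sigma^2$ be the largest eigenvalue of any $\mathrm{Var}_h(y^h)$, and let
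$$\kappa:=\min_{h\ge3}\ \min_{|v|=1}\ \min_f\ \mathbb E_h\big|v'y^h-f(W)\big|.$$
Then $\kappa>0$ unless $W$ perfectly predicts some linear combination of untreated changes.

Call an admissible $M$ *non-revealing* if, in each group $h$, the law of $(W,y^h)$ is absolutely continuous with respect to its conditional law given $M=m$, for almost every $m$. In words, no value of the forecast rules out any data. If pre-trends are flat, the constant forecast is admissible and non-revealing.

**Theorem 4.** *Suppose that MP-A–MP-C hold.*

*(i) $\mathrm{wd}(g,t)\le d_2\,\mathrm{sd}_\infty(Y_t-Y_{g-1})$. If the never-treated values of $Y_t-Y_{g-1}$ lie in an interval of length $\Lambda$, then also $\mathrm{wd}(g,t)\le\Lambda d_1$. If $r_g=\sum_{h>t}\lambda_hr_h$, then*
$$\mathrm{ATT}(g,t)=\mathbb E_g[Y_t-Y_{g-1}]-\sum_{h>t}\lambda_h\,\mathbb E_h[Y_t-Y_{g-1}].$$

*(ii) If $\kappa>0$ and pre-trends are flat, meaning $C_{hs}=0$ for all $s<h$, then*
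$$\mathrm{wd}(g,t)\ge\frac{\kappa^2}{2(\kappa+\bar\sigma)}\,d_1 .$$

*(iii) If $\kappa>0$ and some admissible forecast is non-revealing, then $\mathrm{ATT}(g,t)$ is point identified if and only if $d_1=0$.*

The theorem separates two ways of balancing $W$. Reweighting *units* balances $U$, but it can change the mean trend given $U$, which is why Approach 2 fails. Reweighting *whole groups* balances $U$ and leaves that trend intact. If $W$ takes $k$ values, then $k$ not-yet-treated groups with linearly independent distributions of $W$ suffice, however complicated the bad control is.

Parts (ii) and (iii) show that no other use of the data achieves point identification under their conditions. In particular, perfectly flat pre-trends do not.

With continuous $W$, exact spanning is unusual, but the distances can be very small.

**Proposition 5.** *Suppose that $W\mid G=h\sim N(\delta_h,1)$, with distinct $\delta_h\in[-1,1]$ and $\delta_\infty=0$. Let $K$ be the number of groups $h>t$, and let $\Pi:=\prod_{h>t}|\delta_g-\delta_h|$. Then*
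$$\frac{\Pi}{(3\sqrt K)^{K}}\ \le\ d_1\ \le\ d_2\ \le\ e^{1/2+\sqrt K}\,\frac{\Pi}{\sqrt{K!}}.$$

Under the conditions of Theorem 4(ii), the width is therefore $\Pi K^{-K/2}e^{O(K)}$, up to the scale constants in that theorem. This is a statement about identification. The weights $\lambda_h$ can be large, which increases sampling error.

## 6 Estimation and Inference

We consider the sharp two-period bounds with $V$ empty. Let $\Psi(\mu):=\int xy\,d\mu+J(\mu)$, and let $\mu_0$ be the untreated law of $(r,\Delta Y)$. Because $J$ is translation invariant, the lower endpoint in Theorem 2 is
$$\tau_L=\mathbb E_1[\Delta Y]-\Psi(\mu_0).$$
The upper endpoint is handled by changing the sign of $\Delta Y$. Given a model $r_\theta$ for the weights, let $\hat\tau_L$ replace $\mathbb E_1[\Delta Y]$ by its sample analog and $\mu_0$ by the empirical law of $(r_{\hat\theta}(W_i),\Delta Y_i)$ among untreated units.

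**Assumption 4 (Regularity).**

1. The observations $O_i$ are i.i.d.
2. $r=r_{\theta_0}(W)$. The function $r_\theta$ and its first two derivatives in $\theta$ are uniformly bounded near $\theta_0$.
3. $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\ell(O_i)+o_p(1)$, where $\ell$ has mean zero and finite variance.
4. $\mu_0$ has a density that is positive on a bounded open convex set and zero elsewhere.

**Proposition 6.** *Suppose that Assumptions 1–4 hold. The pair $(\omega,m):=\mathbb E_0[(r,\Delta Y)\mid U]$ is the same function of $(r,\Delta Y)$ for every $U$ that attains $\tau_L$. Moreover,*
$$\sqrt n(\hat\tau_L-\tau_L)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)+o_p(1)\ \xrightarrow{d}\ N\big(0,\mathrm{Var}(\varphi)\big),$$
*where*
$$\varphi=\frac D\pi\big(\Delta Y-\mathbb E_1[\Delta Y]\big)-\frac{1-D}{1-\pi}\big(rm+\omega(\Delta Y-m)-\Psi(\mu_0)\big)-\mathbb E_0[m\,\nabla_\theta r_{\theta_0}]'\ell .$$

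The middle term has the form of the correction in the CCPS doubly robust score, evaluated at the least favorable bad control. To first order, having to estimate that control adds no variance.

## 7 Conclusion

Conditional parallel trends and covariate unconfoundedness remain informative when the bad control is missing. With two periods they give sharp finite bounds and a reason to average two familiar estimands. With staggered adoption they are testable, and they can deliver point identification. These conclusions rest on the substantive requirement that $W$ and the baseline covariates contain all confounders of the missing control. They do not require the researcher to measure the control itself.

## Appendix A: Identification Proofs

**Lemma A.1.** *Under Assumptions 1–3, equation (1) holds. Conversely, suppose that the observed distribution satisfies Assumption 3. Then any $U$ defined jointly with the untreated group's data extends to a distribution that satisfies Assumptions 1–2 and reproduces all observed data.*

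*Proof.* By Assumption 2, $r$ is the density of the treated law of $(S,U,L)$ with respect to its untreated law. Therefore
$$\mathbb E_1[\Delta Y(0)]=\mathbb E_1[m_0(V)+\bar b]=\mathbb E_0[r\,m_0(V)]+\mathbb E_0[r\bar b]=\mathbb E_0[r\,m_0(V)]+\mathbb E_0[\bar a\bar b].$$
The first equality uses Assumption 1, the second changes measure, and the third uses $\mathbb E_0[\bar b\mid V]=0$ and iterated expectations.

For the converse, draw a treated unit's observed data from their actual law. Given $L$, independently draw $(S,U)$ from its untreated conditional law. Set $\Delta Y(0)=m_0(V)+\bar b(U,V)$, which is integrable by Cauchy–Schwarz. Assumptions 1 and 2 hold by construction. ∎

The identified set is therefore the set of values of $\tau^{\rm omit}-\mathbb E_0[\bar a\bar b]$ over all $U$. It is convex, because we can choose between two candidates with an independent coin and include the coin in $U$.

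**Proof of Theorem 1.** Work in the untreated group, conditionally on $V$. Since $\mathbb E[a\bar a]=\mathbb E[\bar a^2]$, we have $\mathbb E[(2\bar a-a)^2]=\sigma_a^2$. Hence
$$\Big|\mathbb E[\bar a\bar b]-\tfrac12\mathbb E[ab]\Big|=\tfrac12\Big|\mathbb E[(2\bar a-a)b]\Big|\le\tfrac12\sigma_a\sigma_b.\tag{A.1}$$
Averaging over $V$ and using (1) gives the bound.

For attainment we may assume $\sigma_a\sigma_b>0$. The variables $s_\pm:=a/\sigma_a\pm b/\sigma_b$ are uncorrelated, so under ellipticity each has mean zero given the other. Taking $U=s_\pm$ gives
$$\mathbb E[\bar a\bar b]=\pm\tfrac14\sigma_a\sigma_b\,\mathbb E[s_\pm^2]=\tfrac12\mathbb E[ab]\pm\tfrac12\sigma_a\sigma_b.$$
Convexity supplies the values in between. ∎

**Proof of Proposition 1.** The upper bounds follow from Theorem 1 and $|\mathbb E_0[ab]|\le\chi\sigma$. For the lower bounds, let $\Delta Y=\sigma(r-1)/\chi$ among untreated units. Then $\tau^{\rm omit}-\tau^W=\chi\sigma$. Both values are in the identified set of this one observed distribution, by taking $U$ constant and $U=W$. Any functional misses one of them by at least $\chi\sigma/2$, and each misses the other by $\chi\sigma$. ∎

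**Proof of Theorem 2.** Call the law of a pair $(\bar\xi,\xi)$ of vectors in $\mathbb R^2$ a *plan* for $\mu$ if $\xi\sim\mu$ and $\mathbb E[\xi\mid\bar\xi]=\bar\xi$. Let $\mu$ have finite second moments. Kramkov and Xu (2022, Lemma 2.7 and Theorem 3.2) prove that its plans form a compact set in the 2-Wasserstein metric, and that
$$\max_{\rm plans}\ \mathbb E[\bar\xi_1\bar\xi_2]-\mathbb E[\xi_1\xi_2]=\min_\Gamma\int A_\Gamma\,d\mu,\tag{A.2}$$
with both extrema attained.

For any $U$, the conditional law of $\big((\bar a,\pm\bar b),(a,\pm b)\big)$ given $V$ is a plan for $\mu_V^\pm$. Thus
$$-J(\mu_V^-)\le\mathbb E_0[\bar a\bar b-ab\mid V]\le J(\mu_V^+).$$
Since $\mathrm{ATT}=\tau^W-\mathbb E_0[\bar a\bar b-ab]$, the bounds are valid.

For sharpness, the set of pairs consisting of a law and one of its plans is closed and has compact sections, and the objective is continuous. An optimal plan can therefore be chosen as a Borel function of the law (Brown and Purves, 1973). Given $(a,b,V)$, draw $U=\bar\xi$ from the conditional law of $\bar\xi$ given $\xi=(a,\pm b)$ under the optimal plan for $\mu_V^\pm$. Then $(\bar a,\pm\bar b)=U$, and the corresponding endpoint is attained. Lemma A.1 and convexity finish the proof. ∎

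**Proof of Proposition 2.** Let $c:=\mathbb E_0[ab\mid V]$. Let $\underline c:=c-J(\mu_V^-)$ and $\overline c:=c+J(\mu_V^+)$ be the extreme values of $\mathbb E_0[\bar a\bar b\mid V]$. Taking $U$ constant and $U=(a,b)$ gives $\underline c\le\min(0,c)$ and $\overline c\ge\max(0,c)$, which proves containment. Where the conditional covariance matrix is singular, $|c|=\sigma_a\sigma_b$, so (A.1) makes both inequalities equalities. This proves sufficiency.

Where the matrix is nonsingular, the vectors $\mathbb E_0[k\cdot(a,b)\mid V]$, for bounded $k$ with conditional mean zero, fill $\mathbb R^2$. Choose $|k|\le1$ so that this vector is $\epsilon(1,\pm1)$ with $\epsilon>0$. Let $U\in\{-1,1\}$ have mean $k$ given the data. Then $(\bar a,\bar b)=\epsilon U(1,\pm1)$, so $\underline c<0<\overline c$.

Now suppose that the identified set equals the segment and that $\mathbb E_0[c]\ge0$. Then $\mathbb E_0[\underline c]=0$, so $\underline c=0$ almost surely. This forces singularity and $c\ge0$. The case $\mathbb E_0[c]\le0$ is symmetric. ∎

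**Proof of Proposition 3.** Given $U$, let $M_s$ be the common conditional mean in MP-A. It is a function of $U$, so (2) follows from MP-B and iterated expectations. Also $\mathbb E_g[\Delta Y_s(0)]=\mathbb E_g[M_s]$, which gives the formula.

Conversely, given an admissible $M$, take $U=M$ and set $\Delta Y_s(0)=M_s$ for $s\ge G$. This leaves the observed data unchanged and satisfies MP-A and MP-B. Finally, (2) is preserved when we mix joint laws that share the same observed marginal. ∎

**Proof of Theorem 3.** For admissible $M$, let $Q$ be the never-treated covariance matrix of the conditional mean of $((r_g),(\Delta Y_s))$ given $M$. The law of total variance gives $0\preceq Q\preceq\Sigma$. By (2),
$$Q_{gs}=\mathrm{Cov}_\infty(r_g,M_s)=\mathbb E_g[M_s]-\mathbb E_\infty[\Delta Y_s],$$
which equals $C_{gs}$ for $s<g$. Proposition 3 gives the first claim.

For the second, note that $\log r_g=\delta_g'W-|\delta_g|^2/2$. Let $Q$ be feasible for $\mathcal A(\Sigma^\circ)$, and write $b_s:=\Delta Y_s-\mathbb E_\infty[\Delta Y_s]$. Among the never treated, $\zeta:=((\delta_g'W)_g,b)$ has the law of $\zeta_1+\zeta_2$, where the summands are independent centered normals with covariances $Q$ and $\Sigma^\circ-Q$. Draw $\zeta_1$ from its conditional law given $\zeta$, and let $\tilde M$ be its $b$-block. Then $(W,b,\tilde M)$ is normal, $b-\tilde M$ is centered and independent of $\tilde M$, and $\mathrm{Cov}(\delta_g'W,\tilde M_s)=Q_{gs}$.

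To construct group $g$, reweight this law by $r_g(W)$. This preserves normality, all covariances, and the law of $\tilde M$ given $W$. It moves the mean of $W$ to $\delta_g$ and that of $\tilde M_s$ to $Q_{gs}$. Next, add a constant to $b$ so that $b-\tilde M$ is centered again. Now $\mathbb E_g[b\mid\tilde M]=\tilde M$ and $\mathbb E_g[b_s]=Q_{gs}$.

Because $Q_{gs}=C_{gs}$ for $s<g$, the vector $(W,b_2,\dots,b_{g-1})$ has its observed law. Draw the group's remaining observed variables from their actual conditional law given this vector. The forecast $M_s=\mathbb E_\infty[\Delta Y_s]+\tilde M_s$ is admissible and produces the required array. ∎

**Proof of Proposition 4.** Keep only groups $g$ and $\infty$. Let $\mathcal H$ be the span of $r_g-1$ and the $b_s$ in the never-treated $L^2$ space. The matrices $0\preceq Q\preceq\Sigma$ are exactly those of the forms $\langle\cdot,\tfrac12(I+R)\,\cdot\rangle$, where $R$ is a self-adjoint contraction of $\mathcal H$. As $R$ varies, $f:=R(r_g-1)/2$ ranges over the whole ball of squared radius $\mathrm{Var}_\infty(r_g)/4$, as multiples of reflections show. Moreover, $C_{gs}-Q_{gs}=B_s-\langle f,b_s\rangle$.

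The constraints for $s<g$ fix the projection of $f$ on the span of $(b_s)_{s<g}$. This projection has squared norm $B_{\rm pre}'\Sigma_{\rm pre}^{-1}B_{\rm pre}$, and its inner product with $\sum_{s=g}^tb_s$ is $\beta'B_{\rm pre}$. The orthogonal part of $f$ is restricted only by the remaining norm, and it is paired with the regression residual. The stated interval is therefore exactly the $(g,t)$ projection of $\mathcal A(\Sigma)$. The same calculation applies to $\Sigma^\circ$, with $\delta_g'W$ in place of $r_g-1$. Theorem 3 gives both claims. ∎

The next lemma splits an admissible forecast in two without changing the data. Let $\iota^h$ have the same length as $y^h$, with a one in the position of period $t$ and zeros elsewhere. Thus $\iota^h=0$ if $h\le t$. For $h=2$ these vectors are empty, and we take $k_h=0$.

**Lemma A.2.** *Let $M$ be admissible, and let $b^h:=y^h-(M_s)_{s<h}$. Suppose that $\phi(W,M)$, $k_h(W,y^h,M)$, and a bounded $c(M)$ satisfy, for all $h$,*
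$$|\phi+k_h|\le1,\qquad \mathbb E_h[k_h\mid W,M]=0,\qquad \mathbb E_h[(\phi+k_h)b^h\mid M]=c\,\iota^h.$$
*Suppose also that $\mathbb E_h[\phi\mid M]=0$ for $h>t$. Then there is an admissible forecast whose value of $\mathrm{ATT}(g,t)$ equals that of $M$ minus $\mathbb E_g[c\phi]$.*

*Proof.* Draw $\eta\in\{-1,1\}$ with mean $\phi+k_G$ given the data and $M$. Since $\mathbb E[\eta\mid W,M,G]=\phi$, we have $(M,\eta)\perp\!\!\!\perp G\mid W$. Let $M'$ equal $M$ with $c\eta$ added to coordinate $t$. Its residual in group $h$ is $b^h-c\eta\iota^h$, and
$$\mathbb E_h[b^h-c\eta\iota^h\mid M]=-c\,\iota^h\,\mathbb E_h[\phi\mid M]=0,$$
$$\mathbb E_h[\eta(b^h-c\eta\iota^h)\mid M]=c\,\iota^h-c\,\iota^h=0.$$
Because $\eta$ is binary, the residual has mean zero given $(M,\eta)$, and hence given $M'$. So $M'$ is admissible, and $\mathbb E_g[M_t'-M_t]=\mathbb E_g[c\phi]$. ∎

**Proof of Theorem 4.** *Part (i).* Let $y:=Y_t-Y_{g-1}$ and $e:=r_g-\sum_{h>t}\lambda_hr_h$. For admissible $M$, let $\bar y:=\sum_{s=g}^tM_s=\mathbb E_\infty[y\mid M]$. By (2), $\mathbb E_h[\bar y]=\mathbb E_\infty[r_h\bar y]$ for every $h$, and this equals $\mathbb E_h[y]$ when $h>t$. Hence
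$$\mathrm{ATT}(g,t)=\mathbb E_g[y]-\sum_{h>t}\lambda_h\mathbb E_h[y]-\mathbb E_\infty[e\bar y].$$
Only the last term depends on $M$, and it vanishes if $e=0$. By (A.1), applied to the centered versions of $e$ and $y$, its range has length at most $\mathrm{sd}_\infty(e)\,\mathrm{sd}_\infty(y)$. If $y$ lies in an interval of length $\Lambda$, so does $\bar y$, and the range has length at most $\Lambda\,\mathbb E_\infty|e|$. Minimizing over $\lambda$ gives the bounds.

*Part (ii).* The constant forecast $M_s=\mathbb E_\infty[\Delta Y_s]$ is admissible. By the Hahn–Banach theorem, there is a function $\phi_0(W)$ with $|\phi_0|\le1$, $\mathbb E_g[\phi_0]=d_1$, and $\mathbb E_h[\phi_0]=0$ for $h>t$.

For $h\ge3$, consider the set
$$\big\{\mathbb E_h[kb^h]:|k|\le1,\ \mathbb E_h[k\mid W]=0\big\}.$$
It is convex, and it is compact by weak-* compactness. For a unit vector $v$, let $k$ be the sign of the difference between $v'b^h$ and its conditional median given $W$. On ties, choose the value in $[-1,1]$ that makes $\mathbb E_h[k\mid W]=0$. Then $v'\mathbb E_h[kb^h]\ge\kappa$. The set therefore contains the ball of radius $\kappa$.

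Put $\epsilon:=\kappa/(2(\kappa+\bar\sigma))$, $\phi:=\epsilon\phi_0$, and $c:=\pm\kappa/2$. Then
$$\big|c\,\iota^h-\mathbb E_h[\phi b^h]\big|\le\kappa/2+\epsilon\bar\sigma=(1-\epsilon)\kappa.$$
So this vector equals $\mathbb E_h[k_hb^h]$ for some $k_h$ with $|k_h|\le1-\epsilon$ and $\mathbb E_h[k_h\mid W]=0$. Lemma A.2 applies for both signs of $c$. The two resulting effects differ by $\kappa\epsilon d_1$, which is the stated bound.

*Part (iii).* Sufficiency follows from (i). For necessity, let $d_1>0$ and let $M$ be non-revealing.

First we construct $\phi$. Let $F_m$ be the never-treated law of $W$ given $M=m$, and let $\rho:=\sum_hr_h\ge1$. Let $\phi_0(\cdot,m)$ be the residual from projecting $r_g/\rho$ on $\{r_h/\rho:h>t\}$ in $L^2(\rho\,dF_m)$. It is bounded for each $m$, and it is jointly measurable if we use the Moore–Penrose inverse. It is nonzero in this space. Otherwise $r_g$ would equal a linear combination of the $r_h$, $h>t$, under $F_m$, and by absolute continuity also under the never-treated law of $W$. Therefore
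$$\int\phi_0r_h\,dF_m=0\quad(h>t),\qquad\int\phi_0r_g\,dF_m=\int\phi_0^2\rho\,dF_m>0.$$
The law of $(W,M)$ in group $h$ has density $r_h(W)$ relative to that in group $\infty$. Hence $\mathbb E_h[\phi_0\mid M]=0$ for $h>t$, and $\mathbb E_g[\phi_0\mid M]>0$.

Next we construct $k_h$. In group $h$, let
$$e:=b^h-\mathbb E_h[b^h\mid W,M],\qquad z:=\frac{e}{1+|e|},\qquad \Omega_h(M):=\mathbb E_h[ez'\mid M].$$
If $v'\Omega_h(m)v=0$ for some $v\ne0$, then $v'y^h$ is a function of $W$ given $M=m$. By absolute continuity the same holds unconditionally, which contradicts $\kappa>0$. We may thus define
$$k_h^0:=\big(z-\mathbb E_h[z\mid W,M]\big)'\,\Omega_h^{-1}\big(\iota^h-\mathbb E_h[\phi_0b^h\mid M]\big).$$
This function is bounded for each value of $M$. It satisfies $\mathbb E_h[k_h^0\mid W,M]=0$ and $\mathbb E_h[(\phi_0+k_h^0)b^h\mid M]=\iota^h$.

Choose a measurable $c(M)\in(0,1]$ with $c(|\phi_0|+|k_h^0|)\le1$ for all $h$. Apply Lemma A.2 with $\phi=c\phi_0$ and $k_h=ck_h^0$. It lowers $\mathrm{ATT}(g,t)$ by $\mathbb E_g[c^2\phi_0]>0$, so the effect is not point identified. ∎

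**Proof of Proposition 5.** Let $r(w;\delta):=e^{\delta w-\delta^2/2}$. Then $\partial_\delta^Kr=H_K(w-\delta)\,r$, where $H_K$ is the probabilists' Hermite polynomial. With $N$ standard normal and $|\delta|\le1$,
$$\mathbb E_\infty[(\partial_\delta^Kr)^2]=e^{\delta^2}\,\mathbb E[H_K(N+\delta)^2]=e^{\delta^2}K!\sum_{j=0}^K\binom Kj\frac{\delta^{2j}}{j!}\le K!\,e^{1+2\sqrt K}.$$
Take $\lambda_h$ to be the Lagrange weights for interpolating at $\delta_g$ from the nodes $\{\delta_h:h>t\}$. By the Hermite–Genocchi formula, $r_g-\sum\lambda_hr_h$ equals $\pm\Pi/K!$ times an average of $\partial_\delta^Kr$ over $\delta\in[-1,1]$. The averaging measure does not depend on $w$. Minkowski's inequality gives the upper bound.

For the lower bound, let $\alpha:=(2K)^{-1/2}$ and
$$F(\delta):=\prod_{h>t}\sin\big(\alpha(\delta-\delta_h)\big)=\sum_jc_je^{i\nu_j\delta},$$
where $\sum_j|c_j|\le1$ and $|\nu_j|\le\alpha K$. The real function $\phi(w):=\sum_jc_je^{\nu_j^2/2}e^{i\nu_jw}$ satisfies $|\phi|\le e^{K/4}$ and $\mathbb E_h[\phi(W)]=F(\delta_h)$ for every $h$. This mean is zero for $h>t$, so $d_1\ge e^{-K/4}|F(\delta_g)|$. Since $|\sin x|\ge\frac23|x|$ for $|x|\le\sqrt2$,
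$$d_1\ge\big(\tfrac23e^{-1/4}\alpha\big)^K\,\Pi\ge(3\sqrt K)^{-K}\,\Pi.\qquad∎$$

## Appendix B: Estimation Proofs

**Proof of Proposition 6.** Let $\mathcal R$ be a compact rectangle whose interior contains the untreated values of $(r_\theta(W),\Delta Y)$ for $\theta$ near $\theta_0$. Let $\mathcal F$ be the class of convex functions $\psi$ on $\mathcal R$ with $\psi(x,y)\ge xy$ whose sup norm and Lipschitz constant are at most a large fixed constant. This class is compact in the sup norm.

*Step 1: $\Psi(\mu)=\min_{\psi\in\mathcal F}\int\psi\,d\mu$ for every $\mu$ on $\mathcal R$.* For any plan and any $\psi\in\mathcal F$, Jensen's inequality gives
$$\mathbb E[\psi(\xi)]\ge\mathbb E[\psi(\bar\xi)]\ge\mathbb E[\bar\xi_1\bar\xi_2].\tag{B.1}$$
By (A.2), $\int\psi\,d\mu\ge\Psi(\mu)$.

Conversely, let $\Gamma$ be optimal in (A.2), and let $\Gamma'$ be its coordinatewise projection onto $\mathcal R$. For $(x,y)\in\mathcal R$, projection moves both factors of $(x-u)(v-y)$ toward zero without reversing their signs. Also, $\Gamma$ has a point with $u+v=x+y$, where the two factors are equal. Thus $0\le A_{\Gamma'}\le A_\Gamma$ on $\mathcal R$. The function
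$$xy+A_{\Gamma'}(x,y)=\sup_{(u,v)\in\Gamma'}(vx+uy-uv)$$
belongs to $\mathcal F$ and has integral at most $\Psi(\mu)$.

*Step 2: Uniqueness.* Take any optimal $\psi$ and any optimal plan for $\mu_0$, and write $\bar\xi=(\omega,m)$. Equality holds throughout (B.1), so $\psi(\bar\xi)=\omega m$ almost surely. Since the convex function $\psi$ touches $xy$ from above at $\bar\xi$, the vector $(m,\omega)$ is a subgradient there. Hence
$$\psi(r,\Delta Y)\ge\omega m+m(r-\omega)+\omega(\Delta Y-m)=rm+\omega(\Delta Y-m).$$
Both sides have the same mean, so they are equal almost surely. It follows that $(m,\omega)$ is also a subgradient at $(r,\Delta Y)$. Because $\mu_0$ has a density, $\nabla\psi(r,\Delta Y)=(m,\omega)$ almost surely.

Fixing $\psi$ shows that $(\omega,m)$ is a unique function of $(r,\Delta Y)$. Fixing the plan shows that all optimal $\psi$ have the same gradient almost everywhere on the convex support. They also have the same integral, so they agree there with one function $\psi^*$.

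*Step 3: Differentiability in $\theta$.* Let $\mu_\theta$ be the untreated law of $(r_\theta(W),\Delta Y)$. By (A.2) and iterated expectations,
$$\Psi(\mu_\theta)=\max\big\{\mathbb E_0[r_\theta(W)M]:\mathbb E_0[\Delta Y\mid M]=M\big\}.$$
The feasible laws of $(W,\Delta Y,M)$ form a weakly compact set that does not depend on $\theta$. On this set, $\mathbb E_0[f(W)M]$ is continuous for bounded measurable $f$, because $M$ is bounded and the law of $W$ is fixed. Any maximizer at $\theta_0$ yields the optimal plan $\bar\xi=(\mathbb E_0[r\mid M],M)$, so $M=m$ by Step 2. Danskin's theorem gives
$$\Psi(\mu_\theta)-\Psi(\mu_0)=\mathbb E_0[m\,\nabla_\theta r_{\theta_0}]'(\theta-\theta_0)+o(|\theta-\theta_0|).$$

*Step 4: Sampling error.* Write $\psi_\theta:=\psi(r_\theta(W),\Delta Y)$. Let $P$ and $\mathbb P_n$ be the untreated population and empirical measures, and let $\hat\Psi$ be the plug-in value. The class $\mathcal F$ has sup-norm entropy $O(1/\epsilon)$ (van der Vaart and Wellner, 1996, Corollary 2.7.10). Since $\psi_\theta$ is uniformly Lipschitz in $\theta$, the class $\{\psi_\theta\}$ is Donsker.

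Let $\hat\psi$ minimize $\mathbb P_n\psi_{\hat\theta}$, and let $\tilde\psi$ minimize $P\psi_{\hat\theta}$. By Step 1,
$$(\mathbb P_n-P)\hat\psi_{\hat\theta}\ \le\ \hat\Psi-\Psi(\mu_{\hat\theta})\ \le\ (\mathbb P_n-P)\tilde\psi_{\hat\theta}.$$
Both functions minimize $P\psi_{\theta_0}$ up to $o_p(1)$. By compactness and Step 2, both converge in probability to $\psi^*$, uniformly on the support of $\mu_0$. By stochastic equicontinuity, both outer terms equal $(\mathbb P_n-P)\psi^*_{\theta_0}+o_p(n^{-1/2})$.

Step 2 gives $\psi^*_{\theta_0}=rm+\omega(\Delta Y-m)$. Combining this with Step 3, the expansion of $\hat\theta$, and the expansion of the treated sample mean gives the result. ∎
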